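# Optimal Bivariate Evaluation Is NP-Hard to Approximate for Sparse Data Grid Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data grid models measure what two input variables say about a class. Both variables are discretized, and the pair is scored by the compression gain of the Bayes optimal grid, a number between 0 and 1. This paper shows that, for two numerical variables and two classes, it is NP-hard to distinguish a gain above $1-\varepsilon$ from a gain below $\varepsilon$, for every small $\varepsilon>0$. The proof relies on the recent Unique Games theorem. The obstacle persists for independent samples from a density, whatever criterion is used: unless NP = RP, no polynomial-time method always finds a grid classifier with 51% test accuracy when the optimal grid reaches 99%.

The cause is the sparseness of the grid. With $N$ instances, hardness holds for $N^{1+\gamma}$ cells, for every $\gamma>0$. For roughly balanced classes, we prove two positive results. The best gain over grids with $o(N)$ cells can be reached up to $o(1)$ in near-linear time. If a grid with at most $\rho N$ cells ($\rho\ge1$) has gain $1-\varepsilon$, a gain of $1-O(\sqrt\varepsilon\log(1/\varepsilon))$ can be reached in time $N^{O(\rho/\varepsilon)}$.

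**Keywords:** Data Preparation, Discretization, Model Selection, Hardness of Approximation

## 1 Introduction

A filter method scores input variables before any classifier is built. A useful score must detect patterns of any shape, ignore noise and be quick to compute. Bayesian model selection over discretizations addresses the first two requirements. We ask whether the third can be met at the same time.

### 1.1 Univariate evaluation

The MODL method [Bou06] scores a numerical variable by the posterior probability of its best partition into intervals. The criterion is additive over the intervals, so dynamic programming [FKS95] finds the optimum in $O(N^3)$ time for $N$ instances. The univariate problem is thus tractable, but its solution is blind to interactions such as XOR.

### 1.2 Bivariate evaluation

Boullé [Bou08] treats a pair of variables by crossing two partitions into a *data grid*. Pairs are ranked by their *compression gain*, which is the fraction of the coding length of the classes that the best grid saves.

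Empty cells cost nothing in this criterion, so a good grid may have more cells than there are instances. Such *sparse* grids are central to [Bou08]. Its data structures are designed for them, and its experiments recover a chessboard from about half an instance per cell.

The optimum is sought by greedy merges, local search and restarts, with no guarantee on the gain obtained. This leaves open whether any efficient algorithm can evaluate a pair reliably, even to one significant digit.

### 1.3 Our contribution

We answer this question for two numerical variables and two classes. The hardness results use the Unique Games theorem, proved in the preprint [Ope26]. A reader who prefers not to rely on that preprint may read them as conditional on Khot's conjecture [Kho02].

Theorem 1 shows that it is NP-hard to tell an almost perfectly predictive pair from an almost useless one. Unless P = NP, the constant guess $1/2$ is therefore the best efficient estimate of the gain in the worst case, and the criterion has no constant-factor approximation.

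Theorem 2 carries this over to independent samples from a density, and to test accuracy. It applies to every method that returns a grid classifier, even one given a constant factor more data than the optimal grid needs.

Theorem 3 gives two algorithms which show that sparseness is the source of the difficulty. Table 1 collects the results.

**Table 1.** Complexity of bivariate evaluation, when each class has at least $N/4$ instances

| Cells of the reference grid | Its gain | Gain that can be guaranteed | Time |
|---|---|---|---|
| $o(N)$ | $g$ | $g-o(1)$ | $O(N\log^2N)$ |
| at most $\rho N$, $\rho\ge1$ | $1-\varepsilon$ | $1-O(\sqrt\varepsilon\log(1/\varepsilon))$ | $N^{O(\rho/\varepsilon)}$ |
| at most $N^{1+\gamma}$, $\gamma>0$ | $1-\varepsilon$ | at most $\varepsilon$, unless P = NP | any polynomial |

The reduction encodes an integer as the logarithm of the width of an interval. We use a labelled point set in which small cells hold at most one instance and large cells hold both classes equally. Cells of the right area are pure and well filled, for a whole sequence of aspect ratios. Since an area is a product of two widths, a good grid must solve linear equations in the encoded integers.

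Section 2 recalls the criterion. Section 3 proves the hardness of the gain, and section 4 extends it to samples and prediction. Section 5 presents the algorithms, and section 6 concludes.

### 1.4 Related work

Separating two classes in the plane with the fewest axis-parallel lines is NP-hard [CN98]. That problem has a 2-approximation [GIK02,CDKW05], as well as fixed-parameter and exact algorithms [KMM+21,KT26]. Approximation algorithms also exist for grids with prescribed numbers of rows and columns [MS05]. These objectives count lines rather than non-empty cells.

Two earlier hardness results are closest to ours. Ahrens and Boman [AB20] charge the non-empty blocks of a sparse matrix and prove that exact optimization is NP-hard. Elbassioni, Gajjala and Ray [EGR26] derive the tight factor 2 for square stabbing from Unique Games. Like them, we give each copy of a variable a private block of coordinates. We know of no published inapproximability result for the data grid criterion.

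Our reduction starts from a theorem of O'Donnell, Wu and Zhou [OWZ11]. The lattice of section 3.2 is classical in numerical integration [Fro76]; the new step is its use to encode equations. Section 4 follows the route of [PV88] from optimization to learning, and uses sample compression [LW86] and a coding argument in the style of [BC91]. The first algorithm adapts the equipartition argument of [RRF+16]. The second borrows exhaustive sampling from [AKK99].

## 2 Data grid models and compression gain

This section recalls the criterion of [Bou08] for two classes and bounds it by two simple counts.

**Definition 1.** *A dataset is a list of instances $(x_1,x_2,y)$ with numerical inputs and a class $y\in\{-1,+1\}$. A data grid $M$ partitions each input variable into intervals. Its cells are the products of two intervals.*

Equal values always share an interval. An interval with no instance is merged with a neighbor before the grid is evaluated.

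**Notations.**

- $N$: number of instances,
- $I_1,I_2$: numbers of intervals of the variables $X_1,X_2$,
- $N_C$, $e_C$: numbers of instances and of minority instances in the cell $C$,
- $m(M)$: number of non-empty cells, so that $I_1,I_2\le m(M)$,
- $\mathrm{err}(M)=\sum_Ce_C$: total number of minority instances,
- $\mathrm{imb}(S)=|\sum_{i\in S}y_i|$: imbalance of a set $S$ of instances,
- $H$: binary entropy, with natural logarithms,
- $L(M)=\sum_CN_CH(e_C/N_C)$, summed over the non-empty cells,
- $\varphi(t)=t\log(3/t)$, which is increasing and concave on $[0,1]$.

The cost of a grid [Bou08, Chapter 1, formula 3] is

$$c(M)=\sum_{k=1}^2\log\left[N\binom{N+I_k-1}{I_k-1}\right]+\sum_C\log\left[(N_C+1)\binom{N_C}{e_C}\right].\tag{1}$$

Its gain is $g(M)=1-c(M)/c(M_\emptyset)$, where $M_\emptyset$ is the grid with one cell. A grid of minimum cost is called *optimal*, and its gain is denoted by $g^*$.

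**Definition 2.** *The defect and the evidence of a grid are*

$$\Delta(M)=\frac{m(M)+\mathrm{err}(M)}N,\qquad \Psi(M)=\frac1N\sum_{C:\,N_C\ge2}\bigl(1+\mathrm{imb}(C)\bigr).$$

We always have $\Delta(M)\le1$. A small defect means that most instances lie in large, nearly pure cells. Small evidence means that most instances are alone in their cell or lie in a nearly balanced cell.

**Lemma 1.** *Every grid satisfies:*

- *(a) $L(M)\le c(M)\le L(M)+7N\varphi(m(M)/N)$,*
- *(b) $N\Delta(M)\log2\le c(M)\le8N\varphi(\Delta(M))$,*
- *(c) $c(M)\ge(1-\Psi(M))N\log2$.*

*For the whole dataset $D$, we also have*

$$(N-\mathrm{imb}(D))\log2\le c(M_\emptyset)\le N\log2+3\log(N+1).\tag{2}$$

*Proof.* Recall that $\binom nk\le e^{nH(k/n)}\le(n+1)\binom nk$. This gives the lower bound in (a).

For the upper bound, put $m=m(M)$ and $F=N\varphi(m/N)$. By concavity, $\sum_C\log(N_C+1)\le m\log(1+N/m)\le F$. Moreover $\log N\le F$, and $\log\binom{N+I_k-1}{I_k-1}\le I_k\log(6N/I_k)\le2F$. These terms add up to $7F$.

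By concavity again, $L(M)\le NH(\mathrm{err}(M)/N)\le N\varphi(\Delta(M))$, which gives the upper bound in (b). The lower bound holds because a non-empty cell costs at least $(1+e_C)\log2$.

Finally, $H(t)\ge2t\log2$ on $[0,1/2]$. A cell thus costs at least $2e_C\log 2=(N_C-\mathrm{imb}(C))\log2$, and a cell with one instance costs exactly $\log2$. This proves (c) and the lower bound in (2). The upper bound in (2) is immediate. □

## 3 Hardness of the compression gain

In this section we prove the main result.

**Theorem 1.** *Fix $\varepsilon\in(0,1/2)$ and $\gamma>0$. Consider datasets $D$ of $N$ instances located at distinct points of $\{0,\dots,V-1\}^2$, with $V^2\le N^{1+\gamma}$ and $\mathrm{imb}(D)\le\varepsilon N$. It is NP-hard to distinguish the following cases.*

- *Yes: some grid has $\Delta(M)\le\varepsilon$ and $g(M)\ge1-\varepsilon$.*
- *No: every grid has $\Psi(M)\le\varepsilon$ and $g(M)\le\varepsilon$.*

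Sections 3.1 and 3.2 prepare the source problem and the point pattern. Section 3.3 builds the dataset, and sections 3.4 and 3.5 analyze it.

### 3.1 Systems of integer equations

We use two known results. In all systems of equations, the weights sum to 1.

- **Unique Games theorem** [Ope26, Theorem 1.1]. For every $\delta\in(0,1/2)$, there is a finite alphabet over which it is NP-hard to distinguish unique games of value at least $1-\delta$ from those of value at most $\delta$.
- **Difference equations** [OWZ11]. Given the preceding statement, for every $\delta\in(0,1/2)$ there is a constant $q$ with the following property. For weighted systems of equations $z_u-z_v=t$ with integers $|t|\le q$, it is NP-hard to distinguish whether some integer assignment satisfies weight at least $1-\delta$, or none satisfies weight more than $\delta$.

We may assume $u\ne v$. Equations with $u=v$ have fixed truth values, so they either decide the instance or weigh at most $2\delta$ and can be deleted.

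**Lemma 2.** *For every $\delta\in(0,1/2)$ there is an integer $R$ with the following property. For weighted systems of equations $a_u+b_v=r$ on two disjoint sets of variables, with $r\in\{0,\dots,2R\}$, it is NP-hard to distinguish the following cases.*

- *Yes: some assignment with values in $\{0,\dots,R\}$ satisfies weight at least $1-\delta$.*
- *No: every integer assignment satisfies weight at most $\delta$.*

*Proof.* Take difference equations with parameter $\delta/4$, and let $R=\lceil2q/\delta\rceil$. Replace $z_u-z_v=t$ by $a_u+b_v=R+t$.

Given $z$, draw $s$ uniformly modulo $R$. Put $a_u=(z_u+s)\bmod R$ and $b_v=R-((z_v+s)\bmod R)$. A satisfied equation remains satisfied with probability at least $1-q/R\ge1-\delta/2$.

Conversely, given $(a,b)$, set each $z_u$ independently to $a_u$ or $R-b_u$ with equal probabilities. A satisfied equation remains satisfied with probability at least $1/4$. □

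### 3.2 A pattern that is invariant under changes of aspect ratio

An ordinary chessboard suits cells of only one shape. We need a pattern that suits many shapes of the same area.

Fix an integer $\ell\ge1$ and consider the lattice

$$\Lambda=\{(s+t\sqrt2,\ s-t\sqrt2):s,t\in\mathbb Z\}.$$

**Definition 3.** *The pattern $\Pi$ consists of the points of $\Lambda$ with $s\bmod4\ell\in[0,\ell)$, which have class $+1$, and those with $s\bmod4\ell\in[2\ell,3\ell)$, which have class $-1$.*

The lattice has covolume $2\sqrt2$, so each class has density $\kappa/2$, where $\kappa=1/(4\sqrt2)$.

The number $3+2\sqrt2$ has norm 1, so it is a unit of the finite ring $\mathbb Z[\sqrt2]/(4\ell)$. Some power $\lambda_0>1$ of it is therefore congruent to 1 modulo $4\ell$. The conjugate of $\lambda_0$ is $1/\lambda_0$, so multiplication by $\lambda_0$ acts on $\Lambda$ as the bijection

$$T(x_1,x_2)=(\lambda_0x_1,\ x_2/\lambda_0).$$

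This map preserves areas. It also preserves $s\bmod4\ell$, and hence $\Pi$ and its classes.

All rectangles below are axis-parallel and half-open.

**Lemma 3.** *The pattern has three properties.*

- *(a) A rectangle of area $A$ contains at most $\lceil A\rceil$ points.*
- *(b) For every $\delta>0$ there is $B=B(\ell,\delta)\ge1$ such that the set $S$ of points in any rectangle of area $A\ge B$ satisfies $\kappa A/2\le|S|\le2\kappa A$ and $1+\mathrm{imb}(S)\le\delta|S|$.*
- *(c) For every $i\in\mathbb Z$, a rectangle of width at most $\ell\lambda_0^i$ and height at most $\ell\lambda_0^{-i}$ does not contain both classes.*

*Proof.* (a) The coordinate differences of two distinct lattice points have a product $s^2-2t^2$, which is a nonzero integer. A rectangle of area at most 1 thus holds at most one point. Cut the given rectangle into $\lceil A\rceil$ such rectangles.

(b) After applying a power of $T$, the ratio of the sides lies in $[1/\lambda_0,\lambda_0]$. The perimeter is then $O_\ell(\sqrt A)$. Each class is periodic under $4\ell\Lambda$, so for $A\ge1$ it has $\kappa A/2+O_\ell(\sqrt A)$ points in the rectangle. It suffices to take $B$ large.

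(c) After applying $T^{-i}$, both sides are at most $\ell$. Then $s=(x_1+x_2)/2$ varies by less than $\ell$ in the rectangle, whereas it differs by more than $\ell$ between points of opposite classes. □

### 3.3 Construction of the dataset

Fix a small $\delta>0$, and choose the following constants in order:

- $R$ from Lemma 2, and $\ell=\lceil1/\delta\rceil$,
- $B$ from Lemma 3(b),
- a positive power $\lambda$ of $\lambda_0$ with $\lambda\ge B^2$,
- an integer $K\ge\ell B\lambda^{2R}/\delta$.

In the rest of section 3, $O(\cdot)$ without a subscript hides only absolute constants.

**Tiles.** For $r\in\{0,\dots,2R\}$, stretch $\Pi$ horizontally by $\lambda^r$, keep the points in $[0,K)^2$, and round their coordinates down. The result is the *tile of index $r$*, and we give it the *weight* $\lambda^{-r}$.

The *reduced area* of a rectangle in this tile is its area divided by $\lambda^r$. Rounding does not change the content of a rectangle with integer corners, so Lemma 3(a) and (b) apply to such rectangles with their reduced areas. In particular, the rounded points are distinct. The tile has between $\kappa K^2\lambda^{-r}/2$ and $2\kappa K^2\lambda^{-r}$ points, and its imbalance is at most $\delta$ times its size.

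**Blocks.** Take a system from Lemma 2 with at most $\nu$ variables and at most $\nu$ equations. Equation $j$ has weight $w_j$ and right-hand side $r_j$. Let $p\ge\max(2\nu\lambda^{2R},\delta^{-2})$ be a prime.

Make $p^2$ copies of each variable, indexed by $\mathbb F_p^2$. Each copy of a variable $a_u$ receives its own block of $K$ consecutive values of $X_1$. Each copy of a variable $b_v$ receives such a block on $X_2$. Thus $V=\nu p^2K$ values suffice.

**Placement.** Choose pairwise disjoint sets $S_j\subseteq\mathbb F_p$ with

$$|S_j|=\lfloor p\,w_j\lambda^{r_j-2R}\rfloor.$$

This is possible since the sizes sum to at most $p$. Suppose that equation $j$ involves $a_u$ and $b_v$. For each copy $(s,t)$ of $a_u$ and each copy $(s',t')$ of $b_v$ such that $t+t'+ss'\in S_j$, place a tile of index $r_j$ in the square formed by their blocks. No square receives two tiles. The dataset $D$ is the union of all the tiles.

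Equation $j$ produces $p^3|S_j|$ tiles. Their total weight $W_j$ lies between $w_jp^4\lambda^{-2R}-p^3$ and $w_jp^4\lambda^{-2R}$. With $W=\sum_jW_j$, we obtain

$$W\ge\tfrac12p^4\lambda^{-2R},\qquad W_j\le2w_jW,\qquad\tfrac12\kappa K^2W\le N\le2\kappa K^2W.\tag{3}$$

It follows that $N=\Theta_\delta(p^4)$ and $V^2/N=O_\delta(\nu^2)$. A prime $p$ of size polynomial in $\nu$ thus ensures $V^2\le N^{1+\gamma}$, and makes $N$ larger than any required constant. The construction takes polynomial time, and $\mathrm{imb}(D)\le\delta N$.

### 3.4 Analysis of the two cases

Given an assignment of integers to the copies, we call a tile of index $r$ *satisfied* if the values of its two copies sum to $r$.

**Proposition 1.** *In the Yes case of Lemma 2, some grid has $\Delta(M)=O(\delta)$.*

*Proof.* Give each copy the value of its variable. Cut both axes at the block boundaries. Then cut each block of value $a$ into intervals of length $\lfloor\ell\lambda^a\rfloor$, the last one possibly shorter. Such a block has at most $4K/(\ell\lambda^a)$ intervals.

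Consider a satisfied tile, with $a+b=r$. Before stretching, its cells have width at most $\ell\lambda^{a-r}=\ell\lambda^{-b}$ and height at most $\ell\lambda^b$. They are pure by Lemma 3(c), and there are at most $16K^2\lambda^{-r}/\ell^2$ of them. The satisfied tiles therefore contribute no minority instance and at most $16K^2W/\ell^2=O(\delta N)$ cells.

By (3), the other tiles weigh at most $2\delta W$, so they hold at most $8\delta N$ instances. This also bounds their contribution to $m(M)+\mathrm{err}(M)$. □

In the No case, we first check that giving different values to the copies of one variable does not help.

**Lemma 4.** *In the No case of Lemma 2, every assignment of integers to the copies satisfies tiles of total weight at most $4\delta W$.*

*Proof.* For fixed $h\in\mathbb F_p$, the relation $t+t'+ss'=h$ defines a $p$-regular bipartite graph with $p^2$ vertices on each side. Two distinct left vertices have one common neighbor if their first coordinates differ, and none otherwise.

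Its matrix $E$ therefore satisfies $EE^{\mathsf T}=pI+J-J'$, where $J$ is the all-ones matrix and $J'$ is block diagonal with all-ones blocks. Since $J'$ is positive semidefinite, the second singular value of $E$ is at most $\sqrt p$. By the expander mixing lemma [AC88], the fraction of edges that join a left set $U$ to a right set $U'$ is at most

$$|U||U'|/p^4+\sqrt{|U||U'|}/p^{5/2}.$$

For equation $j$, let $U$ be the copies of $a_u$ with value $a$, and $U'$ the copies of $b_v$ with value $r_j-a$. Sum over $a$ and apply the Cauchy–Schwarz inequality. The satisfied fraction of the tiles of equation $j$ is at most $\pi_j+p^{-1/2}$, where $\pi_j$ is the probability that two independent uniform copies satisfy the equation.

Choosing one random copy per variable shows that $\sum_jw_j\pi_j\le\delta$. By (3), the satisfied weight is at most $\sum_j2w_jW(\pi_j+\delta)\le4\delta W$. □

**Proposition 2.** *In the No case of Lemma 2, every grid has $\Psi(M)=O(\delta)$.*

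*Proof.* We may take the intervals of $M$ to be half-open subintervals of $[0,V)$ with integer bounds. Intersect each cell that has at least two instances with the square of each tile. Call *pieces* the intersections that contain an instance. By the triangle inequality,

$$N\Psi(M)\le\sum_{\text{pieces }P}\bigl(1+\mathrm{imb}(P)\bigr).$$

We bound this sum for three types of pieces. In each case, $r$ is the index of the tile.

*Type 1: the reduced area is at least $B$.* By Lemma 3(b), these pieces contribute at most $\delta N$.

*Type 2: the reduced area is less than $B$, and the piece touches a side of its square.* Both sides of the piece are at least 1, so both are at most $B\lambda^{2R}\le\delta K$. The piece thus lies in one of the four border strips of width $\lfloor\delta K\rfloor$. By Lemma 3(a), each strip holds at most $2\delta K^2\lambda^{-r}$ instances. A piece contributes at most twice its size, so the total is at most $16\delta K^2W=O(\delta N)$.

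*Type 3: all other pieces.* Such a piece lies strictly inside its square, so it is a whole cell and has at least two instances. By Lemma 3(a), its reduced area satisfies $1<A_P<B$, and it contributes at most $1+\lceil A_P\rceil\le3A_P$.

To bound $\sum A_P$ over type 3, we decode the grid into an assignment. Choose a uniform value in each block, independently, and one common uniform $\theta\in[0,1)$. Let $h$ be the length of the interval of $M$ that contains the chosen value. Assign to the copy

$$\lfloor\log_\lambda h+\theta\rfloor\ \text{ on }X_1,\qquad\lceil\log_\lambda h-\theta\rceil\ \text{ on }X_2.$$

The two values chosen for a tile fall in a given type 3 piece $P$ with probability $A_P\lambda^r/K^2$. In that event, the sides $h,h'$ of $P$ satisfy

$$\log_\lambda h+\log_\lambda h'=r+\xi,\qquad\xi=\log_\lambda A_P\in(0,1/2].$$

Put $x=\log_\lambda h+\theta$. The two assigned integers are $\lfloor x\rfloor$ and $r-\lfloor x-\xi\rfloor$. They sum to $r$ with probability $1-\xi\ge1/2$.

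The pieces of a tile are disjoint and the tile weighs $\lambda^{-r}$, so the expected satisfied weight is at least $\sum A_P/(2K^2)$. Lemma 4 then gives $\sum A_P\le8\delta K^2W=O(\delta N)$. □

### 3.5 Overall hardness

*Proof of Theorem 1.* In the Yes case, Proposition 1, Lemma 1(b) and (2) give a grid with $\Delta(M)=O(\delta)$ and $g(M)\ge1-O(\varphi(\delta))$.

In the No case, Proposition 2, Lemma 1(c) and (2) give $\Psi(M)=O(\delta)$ and $g(M)\le O(\delta+N^{-1}\log N)$ for every grid. It remains to take $\delta$ small and $N$ large. □

**Corollary 1.** *Let $\varepsilon\in(0,1/2)$. Unless P = NP, no polynomial-time algorithm does any of the following on all datasets:*

- *estimate $g^*$ with error at most $1/2-\varepsilon$,*
- *find a grid of gain above $\varepsilon$ whenever $g^*\ge1-\varepsilon$,*
- *minimize the cost (1) within a constant factor.*

*Proof.* Each of these tasks would separate the two cases of Theorem 1, applied with a small enough parameter. □

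## 4 Extension to random samples and to prediction

The datasets of section 3 are carefully arranged and contain many equal values. We now show that neither feature is needed, and that a change of criterion does not help.

**Definition 4.** *A grid classifier for a training sample is given by a grid with real bounds, a class for each cell that contains a training instance, and one default class for all other cells. Its accuracy is the probability that it classifies a new instance correctly.*

The *majority classifier* of a grid places each bound midway between consecutive sample values. It predicts the majority class in each non-empty cell and the overall majority elsewhere. This is the prediction rule of the classifier B2 in [Bou08].

**Theorem 2.** *Fix $\varepsilon\in(0,1/4)$ and an integer $\tau\ge1$. There is a polynomial-time map from 3SAT formulas to pairs $(\mu,n)$, where $n$ is polynomially bounded. Under the distribution $\mu$, the input is uniform on an explicit union of unit squares and the class is constant on each square. The map has the following properties.*

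- *Suppose the formula is satisfiable. With probability at least $1-\varepsilon$ over $n$ independent instances, every optimal grid has gain at least $1-\varepsilon$, and its majority classifier has accuracy at least $1-\varepsilon$.*
- *Suppose the formula is unsatisfiable, and let $n\le n'\le\tau n$. For every sample of size $n'$, every grid classifier has accuracy at most $1/2+\varepsilon$. With probability at least $1-\varepsilon$ over $n'$ independent instances, we also have $g^*\le\varepsilon$.*

Take the dataset $D$ of Theorem 1 with $\gamma=1/2$, and with a parameter $\delta$ that is small enough in terms of $\varepsilon$ and $\tau$. Call its $N$ instances *sites*. To draw from $\mu$, pick a uniform site and add to its inputs an independent uniform *offset* in $[0,1)^2$.

Let $n=\lceil\sqrt\delta N\rceil$. We have $V\le N^{3/4}=o(n)$, and $N$ may be assumed large.

### 4.1 Satisfiable case

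Take a grid with integer bounds and defect at most $\delta$ on $D$. On the sample, it has at most $\delta N\le\sqrt\delta n$ non-empty cells. By Markov's inequality, with probability at least $1-\sqrt\delta$, at most $\sqrt\delta n$ instances come from its minority sites.

In that event its cost is at most $8n\varphi(2\sqrt\delta)$. The sample has imbalance at most $2\delta n$ with probability $1-o(1)$, so (2) gives $g^*\ge1-\varepsilon$. By Lemma 1(b), every optimal grid has defect at most $\alpha=12\varphi(2\sqrt\delta)$.

The majority classifier of such a grid is determined by its default class and by five subsets of the sample, each of size at most $\alpha n$. Four subsets list the instances just before and just after the bounds, on each axis. The fifth contains one instance of the predicted class from each non-empty cell. There are at most $2e^{5nH(\alpha)}$ choices of the default class and of the index sets.

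For a fixed choice, the classifier is independent of the remaining instances, of which there are at least $(1-5\alpha)n$. If its error rate exceeds $\varepsilon$, Hoeffding's inequality shows that it makes at most $\alpha n$ errors on them with probability at most $e^{-\varepsilon^2n}$, provided that $\alpha$ is small. For small $\delta$ we have $5H(\alpha)<\varepsilon^2$, and a union bound proves the first part of Theorem 2.

### 4.2 Unsatisfiable case

Let $M$ be a grid on $[0,V)^2$ with real bounds. Replace each bound $z$ by the two bounds $\lfloor z\rfloor$ and $\lfloor z\rfloor+1$. This gives a grid $\bar M$ with integer bounds, in which we keep any empty intervals. It has two properties.

1. An interval of $\bar M$ of length at least 2 lies inside an interval of $M$. The intervals of $M$ that contain an instance are therefore determined by its cell in $\bar M$ and its offset.
2. An interval of $M$ meets at most three consecutive intervals of $\bar M$. A cell of $M$ therefore lies in a *window* of at most $3\times3$ consecutive cells of $\bar M$.

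Given an integer grid $Q$, call a site *isolated* if no window of $Q$ that contains it contains another site. For a site $\sigma$ in the cell $C$ of $Q$, put $\beta(\sigma)=\mathrm{imb}(C)/N_C$, computed on $D$.

Conditionally on the cell of an instance in $Q$ and on its offset, its site is uniform among the sites of that cell. Its class thus has a conditional mean of absolute value $\beta$.

**Lemma 5.** *For every integer grid $Q$, the sum of $\beta(\sigma)$ over the non-isolated sites is at most $82\delta N$.*

*Proof.* The cells with at least two sites contribute at most $N\Psi(Q)\le\delta N$.

Merging the intervals of $Q$ by threes, with three possible shifts on each axis, gives nine coarser grids. Every window lies in a cell of one of them. Each of these grids has evidence at most $\delta$, and hence at most $\delta N$ cells with two or more sites. Each such cell consists of at most nine cells of $Q$. So at most $81\delta N$ non-isolated sites are alone in their cell of $Q$. □

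**Proposition 3.** *For every sample of size $n'$, every grid classifier has accuracy at most $1/2+83\delta+n'/N$.*

*Proof.* Let $M$ be its grid, let $Q=\bar M$, and let $U$ be the union of the cells whose class is not the default one. The accuracy is at most

$$\tfrac12+\tfrac12|\mathbb EY|+\bigl|\mathbb E[Y\mathbf 1_{X\in U}]\bigr|,$$

and $|\mathbb EY|\le\delta$.

Condition on the cell in $Q$ and on the offset. By property 1, these determine whether $X\in U$. By Lemma 5, the non-isolated sites contribute at most $82\delta$ to the last term.

By property 2, a cell of $M$ that meets the square of an isolated site meets the square of no other site. Such a cell belongs to $U$ only if that site was sampled. The isolated sites thus contribute at most $n'/N$. □

**Proposition 4.** *Let $Z$ be $n'$ minus the number of distinct sampled sites. With probability at least $1-e^{-\delta n'}$, every grid on the sample satisfies*

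$$c(M)\ge(n'-Z-2V)\log2-83\delta n'.$$

*Proof.* We identify grids that induce the same two partitions of the sample. Write

$$e^{-c(M)}=\pi(M)\prod_Cq_C,\qquad q_C=\left[(N_C+1)\binom{N_C}{e_C}\right]^{-1},$$

where the counts now refer to the sample and $\pi(M)$ comes from the first sum in (1). An axis has at most $\binom{n'-1}{I-1}$ partitions into $I$ intervals, so $\sum_M\pi(M)\le1$. Each $q_C$ is a probability distribution on the class sequences of the cell $C$.

Fix an integer grid $Q$. Condition on the cells in $Q$ and on the offsets of all the instances. By property 1, this determines the family of grids on the sample that can be realized with $\bar M=Q$. It also determines the set $S$ of instances at non-isolated sites, and their values $\beta_i$.

Let $M$ belong to this family. By property 2, each of its non-empty cells consists either of instances of $S$ or of instances from a single isolated site. There are at least $n'-|S|-Z$ cells of the second kind, and each has $q_C\le1/2$. Hence

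$$2^{n'-Z}e^{-c(M)}\le\pi(M)\,2^{|S|}\prod_{C\subseteq S}q_C.\tag{4}$$

The classes are conditionally independent, so each class sequence on $S$ has probability at most $2^{-|S|}\prod_{i\in S}(1+\beta_i)$. The product of the $q_C$ in (4) sums to 1 over these sequences. The right side of (4) therefore has conditional expectation at most $\pi(M)\prod_{i\in S}(1+\beta_i)$.

Sum over the family and remove the conditioning. By Lemma 5, the result is at most $(1+82\delta)^{n'}$. There are at most $4^V$ integer grids, so

$$\mathbb E\Bigl[2^{n'-Z}\max_Me^{-c(M)}\Bigr]\le4^Ve^{82\delta n'}.$$

Markov's inequality completes the proof. □

### 4.3 Synthesis

We have $n'/N\le2\tau\sqrt\delta$, so Proposition 3 gives the accuracy bound. Since $\mathbb EZ\le n'^2/N$, we have $Z\le n'\sqrt{n'/N}$ with probability at least $1-\sqrt{n'/N}$. Proposition 4 and (2) then give $g^*\le\varepsilon$ with probability at least $1-\varepsilon$. This completes the proof of Theorem 2. □

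**Corollary 2.** *Fix $\varepsilon$ and $\tau$ as in Theorem 2. Call a pair $(\mu,n)$ learnable if, with probability at least $1-\varepsilon$ over $n$ instances, the majority classifier of every optimal grid has accuracy at least $1-\varepsilon$. Unless NP = RP, there is no randomized polynomial-time algorithm that, for every learnable pair, turns $\tau n$ instances into a grid classifier of accuracy above $1/2+\varepsilon$ with probability at least $1/2$.*

*Proof.* Run the algorithm on the pair given by Theorem 2, and compute the accuracy of its output from the description of $\mu$. An accuracy above $1/2+\varepsilon$ occurs with probability at least $1/2$ for a satisfiable formula, and never for an unsatisfiable one. □

## 5 Optimization algorithms for grids with few cells per instance

This section shows that Theorem 1 requires grids with many more cells than instances.

**Theorem 3.** *Assume that each class has at least $N/4$ instances.*

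- *(a) With $O(N\log^2N)$ arithmetic operations, one can find a grid $\hat M$ such that $g(\hat M)\ge g(M)-O(\varphi(\rho^{1/3}))$ for every $\rho\le1$ and every grid $M$ with $I_1I_2\le\rho N$.*
- *(b) Let $\rho\ge1$ and $\varepsilon\in(0,1/4]$ be given. If some grid with $I_1I_2\le\rho N$ has gain at least $1-\varepsilon$, one can find a grid of gain at least $1-O(\varphi(\sqrt\varepsilon))$ in time $N^{O(\rho/\varepsilon)}$.*

The implied constants are absolute, and the returned grids may have more than $\rho N$ cells. We first prove the corresponding bounds on the cost, which need no assumption on the classes.

### 5.1 Grids with fewer cells than instances

For an integer $k\le N$, define the *$k$-quantile partition* of a variable as follows. Each value of rank $\lceil iN/k\rceil$, for $1\le i\le k$, forms an interval by itself. The non-empty gaps form the other intervals. There are at most $2k$ intervals, and each is a single value or holds at most $N/k$ instances.

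Let $\hat M$ be the cheapest product of a $k_1$-quantile and a $k_2$-quantile partition, where $k_1,k_2\le N$ are powers of two. After an initial sort, each of the $O(\log^2N)$ candidates is evaluated in $O(N)$ operations by bucket sorting.

**Proposition 5.** *If $M$ has $I_1I_2\le\rho N$ with $\rho\le1$, then $c(\hat M)\le c(M)+O(N\varphi(\rho^{1/3}))$.*

*Proof.* Put $t=\rho^{1/3}$. Every grid costs $O(N)$, so we may assume $t\le1/16$. Consider the candidate $M'$ with $I_i/t\le k_i<2I_i/t$. It has at most $4k_1k_2\le16tN\le N$ cells.

On axis $i$, fewer than $I_i$ intervals of $M'$ cross a bound of $M$, and together they hold at most $tN$ instances. The cells that use such an interval add at most $2tN\log2$ to $L(M')$. Every other cell lies inside a cell of $M$, so by concavity of $H$ these cells add at most $L(M)$. Lemma 1(a) gives

$$c(M')\le c(M)+2tN\log2+7N\varphi(16t).\qquad□$$

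### 5.2 Grids with a bounded number of cells per instance

Algorithm 1 guesses a few intervals of $X_2$ and uses them to estimate how many cells a vertical strip occupies. It keeps halving a strip while its cells appear to be well filled.

Sort the instances by $X_1$, breaking ties arbitrarily, and call *segment* a set of consecutive instances. Given an integer $I_2$ and intervals $Q_1,\dots,Q_s$ of $X_2$, define

$$\hat f(A)=\frac{I_2}s\,\bigl|\{i:\text{some instance of }A\text{ has }x_2\in Q_i\}\bigr|.$$

**Algorithm 1** Sampled top-down splitting

**Require:** a dataset, $\rho\ge1$, $\varepsilon\in(0,1]$
**Ensure:** the cheapest grid $\hat M$ encountered

1. Set $s\leftarrow\lceil\rho/\varepsilon\rceil$ and $\alpha\leftarrow\sqrt\varepsilon$.
2. **For all** $I_1,I_2\le N$ and all intervals $Q_1,\dots,Q_s$ of $X_2$, **do** steps 3 to 6.
3. Start from the segment that contains all the instances.
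4. **While** a segment $A$ has $|A|>\max(1,\alpha N/I_1)$ and $\hat f(A)\le\alpha|A|$, split it into two halves, as equal as possible.
5. Make each value of $X_1$ that is shared by several segments an interval. Make each non-empty remainder of a segment an interval.
6. Keep this partition of $X_1$, and compute the cheapest partition of $X_2$.

In step 6 the criterion is additive [Bou08, Chapter 2, Proposition 5], so dynamic programming solves it exactly in polynomial time. Step 2 has at most $N^{2s+2}$ cases, and the total time is $N^{O(\rho/\varepsilon)}$.

**Proposition 6.** *If some grid $M$ has $I_1I_2\le\rho N$ and $\Delta(M)\le\varepsilon$, then Algorithm 1 returns a grid of cost $O(N\varphi(\sqrt\varepsilon))$.*

*Proof.* Let $\mathcal P$ and $\mathcal Q$ be the partitions of $X_1$ and $X_2$ in $M$, and consider the correct values of $I_1$ and $I_2$. Both are at most $\varepsilon N$, so $h=\alpha N/I_1\ge1$. Let $f(A)$ be the number of intervals of $\mathcal Q$ that contain an instance of $A$. The functions $f$ and $\hat f$ are monotone and subadditive.

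*Choice of the intervals.* Draw $Q_1,\dots,Q_s$ independently and uniformly from $\mathcal Q$. Then $\hat f(A)$ has mean $f(A)$ and variance at most $I_2f(A)/s$. By Chebyshev's inequality,

$$\mathbb E\bigl(f(A)-2\hat f(A)\bigr)_+\le f(A)\,\Pr\bigl[\hat f(A)<f(A)/2\bigr]\le4I_2/s.$$

Let $\mathcal T$ be the tree obtained by halving every segment larger than $h$. It does not depend on the draw, and it contains all the segments of step 4. Its leaves have size at least $h/3$, so it has at most $6I_1/\alpha$ nodes. Put

$$Z_1=\sum_{A\in\mathcal T}\bigl(f(A)-2\hat f(A)\bigr)_+,\qquad Z_2=\frac1\alpha\sum_{P\in\mathcal P}\hat f(P).$$

Then $\mathbb EZ_1\le24I_1I_2/(\alpha s)\le24\alpha N$ and $\mathbb EZ_2=m(M)/\alpha\le\alpha N$. Some case of step 2 therefore has $Z_1+Z_2\le25\alpha N$. We fix such a case.

*Non-empty cells.* If nothing is split, the only segment has $f=I_2\le\varepsilon N$. Otherwise each final segment $A$ has a parent $A'$, and $\hat f(A)\le\hat f(A')\le\alpha|A'|\le3\alpha|A|$. In both cases, the final segments satisfy

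$$\sum_Af(A)\le6\alpha N+Z_1\le31\alpha N.$$

A segment meets at most two shared values, so by subadditivity step 5 at most triples this sum. If $\mathcal P'$ is the resulting partition, the grid $M'=\mathcal P'\times\mathcal Q$ has at most $93\alpha N$ non-empty cells.

*Minority instances.* Call a final segment *crossing* if it lies in no interval of $\mathcal P$. There are fewer than $I_1$ crossing segments, so those of size at most $h$ hold at most $\alpha N$ instances. A larger crossing segment was not split, and hence

$$|A|<\frac{\hat f(A)}\alpha\le\frac1\alpha\sum_{P\cap A\ne\emptyset}\hat f(P).$$

Each $P$ meets at most two crossing segments, namely those that contain its first or its last instance. The large crossing segments thus hold at most $2Z_2\le50\alpha N$ instances.

Every interval of $\mathcal P'$ lies in an interval of $\mathcal P$ or in a crossing segment. It follows that $\mathrm{err}(M')\le\mathrm{err}(M)+51\alpha N$.

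Altogether $\Delta(M')\le145\alpha$, so $c(M')=O(N\varphi(\alpha))$ by Lemma 1(b). The grid computed in step 6 costs no more. □

### 5.3 Synthesis

*Proof of Theorem 3.* By (2), we have $\frac12N\log2\le c(M_\emptyset)\le4N\log2$. Part (a) then follows from Proposition 5. In part (b), Lemma 1(b) shows that the given grid has defect at most $4\varepsilon$, and we apply Proposition 6 with $4\varepsilon$. □

Fix a small $\varepsilon$, and assume that 3SAT instances of size $k$ cannot be solved in time $\exp(k^{o(1)})$. Then Theorems 1 and 3 limit each other.

- The constant $\gamma$ in Theorem 1 cannot be replaced by $o(1)$, since Algorithm 1 would separate the two cases in time $\exp(N^{o(1)})$.
- The time in Theorem 3(b) cannot be reduced to $N^{\rho^{o(1)}}$, since every grid has at most $N^2$ cells and Theorem 1 would lead to the same contradiction.

## 6 Conclusion

For two numerical variables and two roughly balanced classes, the complexity of bivariate evaluation changes abruptly at about one cell per instance. Among grids with $N^{1-\gamma}$ cells, the best gain is reached up to $o(1)$ in near-linear time. Among grids with $N^{1+\gamma}$ cells, the Unique Games theorem implies that gains near 1 and near 0 are NP-hard to distinguish.

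Empty cells cost nothing, and this lets a data grid learn patterns from few instances. Theorem 2 shows that, unless NP = RP, an efficient grid method cannot always exploit this ability, even with a constant factor more data.

These are worst-case statements with very large constants. They do not contradict the good behavior of the heuristics of [Bou08] on real data, and they do not restrict classifiers other than grids. We have not determined the best additive error at a constant number of cells per instance, nor the exact power of $\rho$ needed in Theorem 3(b).
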